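# Natural time variation enables escaping from all spurious local minima in identifiable low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that time variation frees local search from spurious local minima assume that the landscape and its motion are favorably matched. We show that low-rank positive semidefinite matrix recovery needs no such assumption. Let the measurement operator be any linear map that determines the ground truth, and let the eigenvectors of the ground truth drift slowly at random. Then every warm-started descent method that returns second-order critical points almost surely finds the ground truth and tracks it forever. The gradient system with inertia also escapes and tracks, provided that it is kept away from rank-deficient matrices. In phase retrieval, this proviso is unnecessary for almost every initial point. The sharp restricted isometry threshold, which is $1/2$ for static data, therefore becomes $1$. In rank one, the worst-case escape time is $e^{\Theta(n)}$ throughout the new range. For tensors of every order above two, escape can fail altogether.

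## I. Introduction

This paper concerns the time-varying matrix recovery problem

$$\min_{X\in\mathbb F^{n\times r}} f(X,M(t)),\qquad f(X,M)=\tfrac14\|\mathcal A(XX^*-M)\|^2,\tag{1}$$

where $\mathbb F$ is $\mathbb R$ or $\mathbb C$ and $1\le r<n$. The unknown ground truth $M(t)$ is positive semidefinite of rank $r$. It is observed through $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$, with fixed Hermitian matrices $A_i$. Matrix sensing, phase retrieval and power system state estimation have this form.

The operator has restricted isometry (RIP) constant $\delta$ if, after rescaling, $\|\mathcal A(\Delta)\|^2/\|\Delta\|^2\in[1-\delta,1+\delta]$ for all nonzero Hermitian $\Delta$ of rank at most $2r$. For static real data, $\delta<1/2$ excludes spurious local minima, and this threshold is sharp [4], [5]. The measurements, however, determine $M$ for every $\delta<1$.

Ding, Lavaei and Arcak [1], following [2], asked whether the temporal variation of a problem lets local search find and track its global solution. They modeled local search by the gradient system $\alpha\dot X=-\nabla_Xf$ with inertia $\alpha>0$. Their sufficient conditions require the motion of the minimizer to make the landscape one-point strongly convex over a large region. We address the unconditional question: **Does slow, undesigned variation of the data remove every spurious local trajectory of (1), however bad the landscape is?**

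### A. Motivating example

**Example 1.** Let $\mathbb F=\mathbb R$, $r=1$ and $1/2<\delta<1$. For a symmetric orthogonal matrix $J$, choose $\mathcal A_J$ with

$$\|\mathcal A_J(\Delta)\|^2=\frac{\|\Delta\|^2+\delta\langle\Delta,J\Delta J\rangle}{1+\delta}.\tag{2}$$

This operator has RIP constant $\delta$. Take $J=\operatorname{diag}(1,-1)$ and $M=zz^\top$. For $z=(1,1)/\sqrt2$, the point $\sqrt\delta Jz$ is a strict spurious local minimum (Section V-B), with the same geometry as the counterexample in [4]. Once $z$ has turned to $(1,0)$, the objective is convex in $(x_1^2,x_2^2)$, and the trap has disappeared.

This explanation does not generalize. Some operators have a spurious local minimum for every ground truth (Section V-A). With cubic measurements, a spurious minimum can follow the ground truth forever (Section V-C).

### B. Our contributions

Our only assumption on $\mathcal A$ is that it determines the ground truth. We prove the following.

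1. For slow random drift, the gradient system with a safeguard against loss of rank almost surely escapes to the global trajectory and then tracks it permanently. Without the safeguard, asymptotic loss of rank is the only possible failure. In phase retrieval, that failure has probability zero for almost every initial point (Theorem 3).
2. Without inertia, every descent method that returns second-order critical points escapes, and no safeguard is needed (Corollary 1). This follows from a general principle for polynomial problems: escape occurs if the landscape is benign in the decision and the data *jointly* (Theorem 4).
3. Under random rotations, the expected escape time of the safeguarded system is $e^{O(n)}$. For every $\delta\in(1/2,1)$, no slow drift chosen independently of the operator can improve this order in rank one (Proposition 2).

### C. Related work

**Time-varying nonconvex optimization:** Spurious local trajectories were introduced in [2], which observed escape numerically in a $2\times2$ instance of (1). The division of escaping into jumping and tracking comes from [1]. The escape conditions in both papers need enough inertia to push the iterate over a barrier. Our results hold for arbitrarily small inertia. Work on dynamic matrix recovery such as [9] addresses statistical error rather than escape.

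**Landscapes of matrix recovery:** The absence of spurious minima under RIP was proved in [3] and sharpened in [4], [5]. Results beyond $\delta=1/2$ increase the search rank [5], lift to tensors [6], add designed escape steps [7], or replace RIP by other conditions on the operator [8]. We keep the variables of (1) and allow every identifiable operator.

**Pursuit problems:** Our jumping problem resembles that of a walker who wants to meet a puppy that greedily reduces its distance to the walker. Abrahamsen et al. [10] solved that problem on simple plane curves and noted that it fails on a doubly wound space curve. On a disc, a fixed-point argument forces a meeting [11, Theorem 7]. Section V-C shows that topology alone cannot do so here.

**Techniques:** The isospectral flows in Section III-B are of the classical QR and Riccati type [12]. Their conserved quantity is akin to the balancedness laws of [13]. The tracking estimate adapts [14], and the dimension count in Theorem 4 is in the spirit of [15].

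### D. Paper organization

Section II sets up the model, and Section III studies the joint landscape. Section IV proves the main theorems. Section V gives examples that delimit them, and Section VI concludes.

### E. Notation

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$ and $[A,B]=AB-BA$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. The $r$-th singular value of $X$ is $\sigma(X)$. The compact manifold of Hermitian matrices with the same eigenvalues as $M$ is $\mathcal O(M)$. A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Throughout,

$$\Delta=XX^*-M,\qquad \rho=\|\mathcal A(\Delta)\|,\qquad S=\mathcal A^*\mathcal A(\Delta).$$

Thus $f=\rho^2/4$, $\langle S,\Delta\rangle=\rho^2$, and $df=\langle SX,dX\rangle-\frac12\langle S,dM\rangle$.

## II. Preliminaries and Problem Formulation

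### A. Time-varying matrix recovery

**Assumption 1 (Identifiability).** $\mathcal A$ is injective on the positive semidefinite matrices of rank at most $r$.

The differences of such matrices are the Hermitian matrices with at most $r$ eigenvalues of each sign. They form a closed cone. After rescaling $\mathcal A$, compactness therefore gives $\mu\in(0,1]$ such that

$$\|\mathcal A(B)\|\le\|B\|\ \text{ if }\operatorname{rank}B\le2r,\qquad \rho^2\ge\mu\|\Delta\|^2.\tag{3}$$

RIP with constant $\delta<1$ gives $\mu=(1-\delta)/(1+\delta)$. Testing $S$ against rank-one matrices shows that $\|S\|_2\le\rho$.

Call a positive semidefinite matrix *admissible* if it has rank $r$ and its nonzero eigenvalues lie in $[1,\Lambda]$.

**Assumption 2 (Bounded drift).** $M(t)$ is a random path of admissible matrices with $\|M(t)-M(s)\|\le|t-s|$.

The two constants equal to one are choices of units, absorbed in $\alpha$. Small inertia thus means slow drift.

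**Assumption 3 (Exploration).** There is $v\in(0,1]$ such that, for all $T,\xi>0$, some $p(T,\xi)>0$ has the following property. For each integer $k\ge0$, almost surely, the conditional law of $M(k+\cdot)$ given the past $\mathcal F_k$ gives probability at least $p(T,\xi)$ to

$$\Big\{\max_{0\le s\le T}\|M(k+s)-N(s)\|\le\xi\Big\}$$

for every $v$-Lipschitz path $N:[0,T]\to\mathcal O(M(k))$ with $N(0)=M(k)$.

In words, no sufficiently slow rotation of the eigenvectors is ruled out. The eigenvalues may vary or remain fixed, and the process need not be Markov.

**Example 2 (Random rotations).** Fix an admissible $M(0)$. At time zero and at each ring of a unit-rate Poisson clock, draw $G,H$ independently and uniformly from the unit ball of $\mathbb F^{n\times2r}$. Until the next ring, let $\dot M=[\Omega,M]$ with $\Omega=(GH^*-HG^*)/(4\Lambda)$.

**Lemma 1.** *Example 2 satisfies Assumptions 2 and 3 with $p(T,\xi)\ge e^{-Cn}$. The constant $v$ depends only on $\Lambda$ and the nonzero eigenvalues of $M(0)$, and $C$ depends in addition on $T$ and $\xi$.*

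The proof is in the Appendix.

### B. The gradient system with inertia

Put $b^2=3r\Lambda/\sqrt\mu$. We study

$$\alpha\dot X=-SX+X\chi(X^*X)\tag{ODE}$$

in two versions.

- In the **plain system**, $\chi=0$. This is the gradient system of [1].
- In the **safeguarded system**, $\chi:\mathbb R\to[0,3b^2]$ is smooth, equals $3b^2$ on $(-\infty,\eta]$, and vanishes on $[2\eta,\infty)$. Here $\eta$ is any number in $(0,\mu^2/(768rb^2)]$.

The safeguard acts only where $\sigma(X)^2<2\eta$. This is an arbitrarily thin neighborhood of the rank-deficient matrices, which form an invariant set of the plain system. In both versions,

$$0\le\operatorname{tr}\big(X^*X\chi(X^*X)\big)\le\mu^2/128.\tag{4}$$

Let $W=f+\frac12\operatorname{tr}\phi(X^*X)$, where $\phi(s)=\int_s^\infty\chi$. The right side of (ODE) is $-\nabla_XW$. Hence, almost everywhere,

$$\dot W=-\alpha\|\dot X\|^2-\tfrac12\langle S,\dot M\rangle,\qquad|\langle S,\dot M\rangle|\le\rho\|\dot M\|.\tag{5}$$

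The inequality holds because $\dot M$ has rank at most $2r$.

**Lemma 2.** *Along any continuous admissible path, the solutions of (ODE) exist for all $t\ge0$ and preserve full rank. The ball $\|X\|\le b$ is forward invariant and is entered by time $\alpha\|X(0)\|^2$. In this ball, $\rho\le2b^2$ and $0\le W\le b^4+1$, and $\sigma=\sigma(X)$ satisfies*

$$\alpha\tfrac{d}{dt}\sigma^2\ge2\big(\chi(\sigma^2)-2b^2\big)\sigma^2\quad\text{almost everywhere}.\tag{6}$$

*Proof.* Let $m_0=\sqrt r\Lambda\ge\|M\|$. If $\|X\|\ge b$, then $\rho\ge\sqrt\mu(\|X\|^2/\sqrt r-m_0)\ge2m_0\ge2$. Consequently,

$$\tfrac\alpha2\tfrac d{dt}\|X\|^2\le-\rho^2-\langle S,M\rangle+\tfrac{\mu^2}{128}\le-\rho^2+\rho m_0+\tfrac1{128}\le-1.$$

This proves global existence and the claims about entering and remaining in the ball. There, $\rho\le b^2+m_0\le2b^2$ and $\frac12\operatorname{tr}\phi(X^*X)\le1$.

Next, $\alpha\frac d{dt}X^*X=-2X^*SX+2X^*X\chi(X^*X)$. Evaluating this on a unit eigenvector for the smallest eigenvalue gives $\alpha\frac d{dt}\sigma^2\ge2(\chi(\sigma^2)-\rho)\sigma^2$. Since $\rho$ is bounded, full rank is preserved, and (6) follows. ∎

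A constant is *dimension-free* if it depends only on $r,\mu,\Lambda,\alpha,v,\chi$ and on quantities named explicitly. In the ball $\|X\|\le b$, (3) gives

$$\|S-S'\|_2\le\|\mathcal A(\Delta-\Delta')\|\le2b\|X-X'\|+\|M-M'\|.$$

Hence there is a dimension-free $L\ge1$ with two properties on this ball. It bounds $\|\dot X\|$ and $\rho$. It is also a Lipschitz constant for $\dot X$, $\rho$ and $[M,S]$ with respect to $\|X-X'\|+\|M-M'\|$.

Suppose that two solutions start at the same point of the ball and their data paths stay within $\xi$ of each other. Gronwall's inequality gives

$$\|X(t)-X'(t)\|\le(e^{Lt}-1)\xi.\tag{7}$$

### C. Jumping, tracking and escaping

**Definition 1.** The *escape time* is $\tau=\inf\{t\ge0:\rho(t)<\mu/4\}$. The solution *escapes* if $\tau<\infty$.

Theorem 2 shows that after this time the solution stays in the region of attraction of the global minima. Escape therefore includes both jumping and tracking.

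## III. The Joint Landscape

A local search method adjusts only $X$. Drift also moves $M$, and a random drift occasionally moves it in a helpful direction. This suggests treating $M$ as a second decision variable.

### A. Spurious minima become saddle points

**Lemma 3.** *For any $\mathcal A$ and any admissible $M_0$, every second-order critical point of $f$ on $\mathbb F^{n\times r}\times\mathcal O(M_0)$ has $f=0$.*

*Proof.* For skew-Hermitian $\Omega$,

$$\langle S,[\Omega,M]\rangle=-\langle\Omega,[M,S]\rangle.\tag{8}$$

A critical point therefore satisfies $SX=0$ and $[M,S]=0$. Write $M=\sum_{i\le r}\lambda_iu_iu_i^*$ with orthonormal $u_i$ and $Su_i=s_iu_i$.

Suppose that $\rho>0$. Since $\rho^2=-\sum_i\lambda_is_i$, some $s_j$ is negative. Then $s_ju_j^*X=u_j^*SX=0$, so the square matrix $[u_1\cdots u_r]^*X$ has a zero row. Choose a unit vector $q$ in its kernel. The vector $x=Xq$ is orthogonal to every $u_i$.

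Put $z=\sqrt{\lambda_j}\,u_j$ and consider the hyperbolic rotation

$$x_\theta=x\cosh\theta+z\sinh\theta,\qquad z_\theta=z\cosh\theta+x\sinh\theta.$$

It satisfies $x_\theta x_\theta^*-z_\theta z_\theta^*=xx^*-zz^*$. With $\hat z_\theta=z_\theta/\|z_\theta\|$, define

$$X_\theta=X+(x_\theta-x)q^*,\qquad M_\theta=M-zz^*+\lambda_j\hat z_\theta\hat z_\theta^*.$$

Since $z_\theta\perp u_i$ for $i\ne j$, we have $M_\theta\in\mathcal O(M_0)$. Moreover,

$$X_\theta X_\theta^*-M_\theta=\Delta+(\lambda_j+\|x\|^2)\sinh^2\theta\;\hat z_\theta\hat z_\theta^*.$$

Thus $f(X_\theta,M_\theta)=f(X,M)+\frac12s_j(\lambda_j+\|x\|^2)\theta^2+O(\theta^3)$, and the Hessian has a negative direction. ∎

### B. The adjoint motion

The gradient system does not search for negative curvature, so it requires a dynamical counterpart of Lemma 3.

Write $M_0=U\operatorname{diag}(\lambda_1,\dots,\lambda_r)U^*$ with $U^*U=I$ and $\lambda_1\ge\dots\ge\lambda_r$. Set $\lambda_i=0$ for $i>r$ and $c_j=\lambda_j-\lambda_{j+1}$. For a full-rank $Y\in\mathbb F^{n\times r}$, let $Y_j$ consist of its first $j$ columns, and let $P_j$ be the orthogonal projector onto their span. The *adjoint motion* couples (ODE) with

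$$\alpha\dot Y=SY,\qquad Y(0)=U,\qquad M=\sum_{j=1}^rc_jP_j.\tag{9}$$

The matrix $M$ starts at $M_0$ and remains in $\mathcal O(M_0)$. Since $S$ is bounded, the motion exists for all time and $Y$ keeps full rank.

**Lemma 4.** *Suppose that $\|X(0)\|\le b$ and $\sigma(X(0)^*U)\ge\beta>0$. Along the adjoint motion,*

$$\alpha\|\dot M\|=\|[M,S]\|,\qquad\dot W\le0,\tag{10}$$

*and, for every $t\ge0$,*

$$\int_0^t\Big(\rho^2-\frac{\mu^2}{128}\Big)ds\le\alpha\Big(\frac{b^2}2+r\Lambda\log\frac b\beta\Big).\tag{11}$$

*Proof.* Differentiating $P_j=Y_j(Y_j^*Y_j)^{-1}Y_j^*$ gives

$$\alpha\dot P_j=(I-P_j)SP_j+P_jS(I-P_j).$$

Use an orthonormal basis whose first $j$ vectors span the range of $P_j$ for every $j$. In this basis, $\alpha\dot M$ has entries $|\lambda_i-\lambda_l|S_{il}$, and $[M,S]$ has entries $(\lambda_i-\lambda_l)S_{il}$. The two norms agree and $\langle S,\dot M\rangle\ge0$. Together with (5), this proves (10).

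Now let

$$\Psi=\tfrac12\|X\|^2+\tfrac12\sum_jc_j\log\det(Y_j^*Y_j).$$

Since $\alpha\frac d{dt}\log\det(Y_j^*Y_j)=2\langle S,P_j\rangle$, (4) yields

$$\alpha\dot\Psi=-\langle S,XX^*\rangle+\langle S,M\rangle+\operatorname{tr}\big(X^*X\chi(X^*X)\big)\le-\rho^2+\frac{\mu^2}{128}.$$

It remains to bound $\Psi$ from below. For $K=X^*Y$, the terms containing $S$ cancel, leaving $\alpha\dot K=\chi(X^*X)K$. Hence $K^*K$ is nondecreasing in the semidefinite order, and $\sigma(K)\ge\beta$. This gives $\sigma(Y)\ge\beta/b$ and $\det(Y_j^*Y_j)\ge(\beta/b)^{2j}$.

Because $\sum_jjc_j=\operatorname{tr}M_0\le r\Lambda$ and $\beta\le b$, we obtain $\Psi(t)\ge-r\Lambda\log(b/\beta)$. Also $\Psi(0)\le b^2/2$. Integration proves (11). ∎

## IV. Main Results

### A. Jumping

The adjoint motion may be much faster than the data can move. By (10), however, it is fast only when the gradient in $M$ is large. In that case a slow rotation lowers $W$ by a definite amount.

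**Theorem 1 (Jumping by arbitrarily slow rotations).** *Let Assumption 1 hold, and fix $\alpha,\sigma_0>0$ and $v\in(0,1]$. There is a dimension-free $T=T(\sigma_0)$ with the following property. Suppose that $M_0$ is admissible, $\|X(0)\|\le b$ and $\sigma(X(0))\ge\sigma_0$. Then some $v$-Lipschitz path $N:[0,T]\to\mathcal O(M_0)$ with $N(0)=M_0$ drives (ODE) to a state with $\rho\le\mu/8$.*

*Proof.* Put

$$t_*=\frac{\alpha v}{2L(L+1)},\qquad\gamma=\frac{\alpha v^2t_*}{8\Lambda}.$$

We build the path in cycles of three steps. Consider a cycle that starts at $(X,M)$ with $\sigma(X)\ge\sigma_1$. Let $U$ be an ordered eigenvector matrix of $M$, as in (9).

*Step 1: create an overlap.* Choose $h=h(\sigma_1)\in(0,1]$ with

$$Lh\le\tfrac12\min\{\sigma_1,\gamma\},\qquad e^{Lh}-1\le\frac{\sigma_1}{16\sqrt r\Lambda},$$

and put $\theta=vh/(2\sqrt r\Lambda)$. Let $\bar X$ be the state that would be reached after time $h$ if $M$ were frozen. Then $\sigma(\bar X)\ge\sigma_1/2$.

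Let $\theta_i\in[0,\pi/2]$ be the principal angles between the ranges of $U$ and $\bar X$. Write the principal vectors as $u_i$ and $u_i\cos\theta_i+w_i\sin\theta_i$. The $w_i$ with $\theta_i>0$ are orthonormal and orthogonal to the range of $U$. Set

$$\Omega=\sum_i\frac{2\theta_i}\pi(w_iu_i^*-u_iw_i^*),\qquad U'=e^{\theta\Omega}U.$$

Then $\|\Omega\|_2\le1$. The principal angles between $U'$ and $\bar X$ are $\theta_i(1-2\theta/\pi)\le\pi/2-\theta$. Therefore

$$\sigma(\bar X^*U')\ge\sigma(\bar X)\sin\theta\ge\sigma_1\theta/4.$$

Move the ground truth along $e^{s\theta\Omega/h}Me^{-s\theta\Omega/h}$ for $0\le s\le h$. Its speed is at most $2\theta\|M\|/h\le v$. By (7), the resulting state $X'$ satisfies

$$\|X'-\bar X\|\le(e^{Lh}-1)vh\le\sigma_1\theta/8.$$

Hence $\sigma(X'^*U')\ge\beta:=\sigma_1\theta/8$. By (5), $W$ has increased by at most $Lh\le\gamma/2$.

*Step 2: follow the adjoint motion.* Starting from $(X',U')$, run (9) as long as $\rho>\mu/8$ and $\|[M,S]\|<\alpha v$. By Lemma 4, the speed is at most $v$ and $W$ does not increase. The integrand in (11) exceeds $\mu^2/128$, so this step lasts at most

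$$128\alpha\mu^{-2}\big(b^2/2+r\Lambda\log(b/\beta)\big).$$

If it ends with $\rho\le\mu/8$, the construction is complete, and we hold $N$ constant from then on.

*Step 3: descend in the data.* Otherwise $C=[M,S]$ satisfies $\|C\|\ge\alpha v$. For time $t_*$, rotate with the constant generator $\Omega=-vC/(2\Lambda\|C\|)$. The speed is at most $2\Lambda\|\Omega\|=v$. During this time, $[M,S]$ changes by at most $L(L+1)t_*=\alpha v/2$. By (8),

$$\langle S,\dot M\rangle\ge\alpha v^2/(4\Lambda).$$

Thus (5) shows that $W$ decreases by at least $\gamma$.

Each completed cycle lowers $W$ by at least $\gamma/2$, and $\gamma$ does not depend on $\sigma_1$. Hence at most $j_*=\lceil2(b^4+1)/\gamma\rceil+1$ cycles begin.

The three steps give a dimension-free bound $D(\sigma_1)$ on the length of a cycle. By (6), $\sigma(X(t))\ge\sigma_0e^{-2b^2t/\alpha}$. Define $T_0=0$ and

$$T_{j+1}=T_j+D\big(\sigma_0e^{-2b^2T_j/\alpha}\big).$$

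By induction, cycle $j$ ends by time $T_j$. Take $T=T_{j_*}$. ∎

### B. Tracking

**Theorem 2 (Permanent tracking).** *Let Assumptions 1 and 2 hold, and let $\alpha<\mu^2/64$. If $\rho(t_1)<\mu/4$, then $\rho(t)<\mu/4$ for all $t\ge t_1$, and*

$$\sqrt\mu\,\|X(t)X(t)^*-M(t)\|\le\rho(t)\le\frac\mu4e^{-\mu(t-t_1)/(16\alpha)}+\frac{16\alpha}\mu.$$

*At each such time, $X(t)$ lies in the region of attraction of the global minima of $f(\cdot,M(t))$.*

*Proof.* Suppose that $\rho<\mu/4$. Then $\sigma(X)^2\ge1-\|\Delta\|\ge3/4$, so the safeguard is inactive.

By the polar decomposition, we can write $M=ZZ^*$ with $Z^*X\succeq0$. Put $D=X-Z$ and $B=X+Z$. Then $\Delta=\frac12(BD^*+DB^*)$, the matrix $B^*D$ is Hermitian, and $B^*B\succeq Z^*Z\succeq I$. Therefore

$$\|\Delta\|^2=\tfrac12\operatorname{tr}(B^*BD^*D)+\tfrac12\|B^*D\|^2\ge\tfrac12\|D\|^2.$$

It follows that $\|D\|^2\le2\rho^2/\mu\le\rho/2$, and so

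$$\langle SX,D\rangle=\tfrac12\langle S,\Delta+DD^*\rangle\ge\tfrac12\rho(\rho-\|D\|^2)\ge\rho^2/4.$$

The Cauchy–Schwarz inequality gives

$$\|SX\|^2\ge\mu\rho^2/32\qquad\text{whenever }\rho<\mu/4.\tag{12}$$

By (5), $\dot\rho\le-\mu\rho/(16\alpha)+1$ almost everywhere in this region. Since $16\alpha/\mu<\mu/4$, comparison proves the invariance and the bound. If $M$ is frozen, the term $+1$ disappears and $\rho\to0$. This proves the last claim. ∎

### C. Escaping

**Theorem 3 (Almost sure escape).** *Let Assumptions 1–3 hold, let $0<\alpha<\mu^2/64$, and fix any $X(0)$ of rank $r$.*

*(a) The safeguarded system escapes almost surely. There are dimension-free $T$, $\xi$ and $t_0=t_0(\|X(0)\|,\sigma(X(0)))$ such that*

$$\mathbb P(\tau>t_0+jT)\le\big(1-p(T,\xi)\big)^j,\qquad j=0,1,\dots$$

*In Example 2, $\mathbb E\tau\le t_0+Te^{Cn}$.*

*(b) For the plain system, almost surely, either the solution escapes or $\sigma(X(t))\to0$.*

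*(c) Suppose that $r=1$ and all $A_i\succeq0$, as in phase retrieval. Then, for Lebesgue-almost every $X(0)$, the plain system escapes almost surely.*

*Proof.* Fix $\sigma_0>0$. Take $T$ from Theorem 1, rounded up to an integer, and put $\xi=\mu e^{-LT}/(16L)$.

Suppose that $\|X(k)\|\le b$ and $\sigma(X(k))\ge\sigma_0$. Let $N$ be the path that Theorem 1 provides for $(X(k),M(k))$. If $M(k+\cdot)$ stays within $\xi$ of $N$, then by (7) the two residuals differ by at most $Le^{LT}\xi=\mu/16$. The actual residual then falls below $\mu/4$. By Assumption 3,

$$\mathbb P(\tau\le k+T\mid\mathcal F_k)\ge p(T,\xi)\quad\text{on }\{\|X(k)\|\le b,\ \sigma(X(k))\ge\sigma_0\}.\tag{13}$$

(a) In the safeguarded system, (6) shows that $\sigma^2$ grows exponentially while it is at most $\eta$. Lemma 2 and its proof therefore give a deterministic integer $t_0$ after which $\|X\|\le b$ and $\sigma(X)\ge\sqrt\eta$. Apply (13) with $\sigma_0=\sqrt\eta$ at the times $t_0+jT$. The bound on the expectation follows from Lemma 1.

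(b) By Lévy's zero–one law, $\mathbb P(\tau<\infty\mid\mathcal F_k)\to0$ almost surely on $\{\tau=\infty\}$. Applying (13) for every rational $\sigma_0>0$ shows that $\sigma(X(k))\to0$ on that event. For large $t$, (6) gives $\sigma(X(t))\le e^{2b^2/\alpha}\sigma(X(\lceil t\rceil))$, which proves the claim.

(c) Since $A_i\succeq0$, we have $\operatorname{tr}A_i\ge\langle A_i,M\rangle/\Lambda\ge0$. The divergence of the vector field at $X=0$ is therefore

$$\frac{\dim_{\mathbb R}\mathbb F}\alpha\sum_i\operatorname{tr}(A_i)\langle A_i,M\rangle\ge\frac{\|\mathcal A(M)\|^2}{\alpha\Lambda}\ge\frac\mu{\alpha\Lambda}.$$

So the divergence has a positive lower bound on some ball about the origin, uniformly in $M$.

Fix a data path and an integer $k$. Consider the states at time $k$ whose trajectories remain in this ball forever. They form a null set, because otherwise Liouville's formula would make their volume grow without bound inside the ball. The flow from time $0$ to time $k$ is a diffeomorphism onto its image. Taking the union over $k$ shows that the initial points with $X(t)\to0$ form a null set. Fubini's theorem and (b) finish the proof. ∎

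### D. Escaping with an arbitrary local solver

We now remove the inertia and solve each problem locally, starting from the previous solution. The argument applies to polynomial problems with fixed, regular equality constraints.

Let $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$ be smooth semialgebraic submanifolds, with $\mathcal Z$ compact. Let $F(x,z)$ be a polynomial. Denote by $\mathcal C$ the set of pairs $(x,z)$ for which $x$ is second-order critical for $F(\cdot,z)$ on $\mathcal X$. Consider a sequence $(x_k,z_k)$, adapted to a filtration $\mathcal F_k$, such that

$$(x_k,z_k)\in\mathcal C,\qquad F(x_{k+1},z_{k+1})\le F(x_k,z_{k+1}).\tag{14}$$

Suppose that, for some $c,h>0$ and all open $O\subset\mathcal Z$,

$$\mathbb P(z_{k+1}\in O\mid\mathcal F_k)\ge c\operatorname{vol}\{z\in O:\|z-z_k\|<h\}.\tag{15}$$

The radius $h$ can be arbitrarily small. Subject to (14), the solver may choose its output adversarially.

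**Theorem 4 (A benign joint landscape forces escape).** *Suppose that $\mathcal C_\epsilon=\mathcal C\cap\{F\ge\epsilon\}$ is compact and contains no second-order critical point of $F$ on $\mathcal X\times\mathcal Z$. Under (14) and (15), the first index $k$ with $F(x_k,z_k)<\epsilon$ is almost surely finite and has an exponential tail.*

Besides quantifier elimination and the elementary rules for dimension, we use three facts from [16], [17].

- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^2$ on a dense open semialgebraic subset.
- A smooth semialgebraic function has finitely many critical values. Their number is bounded in semialgebraic families.
- A nonempty semialgebraic set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.

*Proof. Step 1: smooth branches.* For each $z$, list the values of $F(x,z)$ over $(x,z)\in\mathcal C_\epsilon$ as $\psi_1(z)<\psi_2(z)<\cdots$. Choose semialgebraic selections $y_i(z)$ attaining them. There is a dense open semialgebraic set $\mathcal U\subset\mathcal Z$ on which the number of values is locally constant and every $y_i$ is $C^2$.

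After shrinking $\mathcal U$, we also have

$$\nabla_zF(x,z)=\nabla\psi_i(z)\quad\text{if }z\in\mathcal U,\ (x,z)\in\mathcal C_\epsilon,\ F(x,z)=\psi_i(z).\tag{16}$$

Indeed, suppose that (16) failed over an open set of points $z$. A semialgebraic selection $x(z)$ of violations would be differentiable somewhere. Differentiating $F(x(z),z)=\psi_i(z)$ there, with $\nabla_xF=0$, gives a contradiction. The exceptional set is thus nowhere dense, and we remove its closure.

*Step 2: a generic tilt.* By (16), the set

$$\Gamma=\{(z,\nabla_zF(x,z)):z\in\mathcal U,\ (x,z)\in\mathcal C_\epsilon\}$$

has dimension at most $\dim\mathcal Z$. Let $\Pi_z$ be the orthogonal projector onto $T_z\mathcal Z$. The vectors $q\in\mathbb R^{d_2}$ with $(z,-\Pi_zq)\in\overline\Gamma\setminus\Gamma$ for some $z$ form a set of dimension at most

$$(\dim\mathcal Z-1)+(d_2-\dim\mathcal Z)<d_2.$$

Choose $q$ outside this set, and put $F_q=F+\langle q,z\rangle$. By compactness, $q$ can be taken so small that $\mathcal C_\epsilon$ contains no second-order critical point of $F_q$.

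*Step 3: local progress.* Let $\mathcal K$ be the closure of $\{(x,z)\in\mathcal C_\epsilon:z\in\mathcal U\}$, and fix $(x,z)\in\mathcal K$. We claim that there are a neighborhood $\mathcal N$ of $(x,z)$, a nonempty open set $O\subset\mathcal U$ within distance $h/2$ of $z$, and $\gamma>0$ with the following property. If $(x_k,z_k)\in\mathcal N$ and $z_{k+1}\in O$, then either $F(x_{k+1},z_{k+1})<\epsilon$ or $F_q$ decreases by at least $\gamma$.

If $\nabla_zF_q(x,z)\ne0$, choose a nearby $z'\in\mathcal U$ with $F_q(x,z')<F_q(x,z)$. Continuity and (14) prove the claim, with $O$ a small neighborhood of $z'$.

Otherwise $(z,-\Pi_zq)\in\overline\Gamma$, so the choice of $q$ forces $z\in\mathcal U$. Let $F(x,z)=\psi_i(z)$. By (16), $(y_i(z),z)$ is a critical point of $F_q$. By Step 2, its Hessian has a negative direction.

In local coordinates, the function $F_q(y_i(z')+w,z')$ has zero $w$-gradient at $w=0$ for every nearby $z'$. Its Hessian is therefore block diagonal, and the $w$-block is positive semidefinite. Hence $\psi_i+\langle q,\cdot\rangle$ has a negative direction at $z$. We can thus choose $z'\in\mathcal U$ close to $z$ with

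$$\psi_i(z')+\langle q,z'\rangle<F_q(x,z),\qquad F(x,z')<\psi_{i+1}(z'),$$

where an undefined $\psi_{i+1}$ is read as $+\infty$. Both inequalities persist nearby. The second one and (14) force $F(x_{k+1},z_{k+1})$ to be either below $\epsilon$ or at most $\psi_i(z_{k+1})$. The first one then proves the claim.

*Step 4: iteration.* Cover $\mathcal K$ by finitely many of these neighborhoods, each of radius less than $h/2$. By (15), there are uniform $\gamma,p>0$ such that a step from $\mathcal K$ succeeds with conditional probability at least $p$. A successful step either reaches $\{F<\epsilon\}$ or stays in $\mathcal K$ and lowers $F_q$ by $\gamma$.

Since $F_q$ is bounded on $\mathcal K$, a bounded number of consecutive successes reaches $\{F<\epsilon\}$. Finally, $\mathcal U$ has full measure. So from any state, one step leads to $\mathcal K\cup\{F<\epsilon\}$ with probability bounded below. The exponential tail follows. ∎

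**Corollary 1.** *Let Assumption 1 hold and let $M_0$ be admissible. Suppose that $M_k\in\mathcal O(M_0)$ satisfies (15) and $\|M_{k+1}-M_k\|<\mu/4$. Let $X_k$ be produced by any solver satisfying (14) with $F=f$. Then, almost surely, $X_kX_k^*=M_k$ for all sufficiently large $k$.*

*Proof.* The set $\mathcal C$ is closed, and it is bounded by Lemma 2. By Lemma 3, Theorem 4 applies with $\epsilon=\mu^2/64$. So some iterate has $\rho<\mu/4$. Since it is a critical point, (12) gives $\rho=0$. If $X_kX_k^*=M_k$, then (3) and (14) bound the next residual by $\|M_{k+1}-M_k\|<\mu/4$. That residual is therefore zero as well. ∎

### E. Discussion

**Role of the constructed paths:** The rotations in Theorem 1 and the tilt in Theorem 4 occur only in the proofs. The algorithm does not know them, and the data need not react to the algorithm.

**Scope:** The measurements are noiseless, and the eigenvectors must be able to rotate in every direction. The constants in Theorem 3(a) depend on $\alpha$ and $\chi$. Outside the setting of Theorem 3(c), we do not exclude loss of rank in the plain system.

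## V. Examples

### A. Spurious minima at every instant

The escape theorems cannot be explained by the drift eventually reaching a benign instance.

**Proposition 1.** *For $\mathbb F=\mathbb R$, $n=6$ and $r=1$, there is an injective $\mathcal A$ such that $f(\cdot,zz^\top)$ has a spurious local minimum for every unit vector $z$.*

*Proof.* Identify $\mathbb R^6$ with $\mathbb C^3$, and put

$$Q(x)=(x_1^2+4x_2x_3,\ x_2^2+4x_1x_3,\ x_3^2+4x_1x_2).$$

If $Q(x)=0$, multiplying the three equations gives $65(x_1x_2x_3)^2=0$, and then $x=0$. Thus $Q$ is a proper polynomial map and has finite fibers.

No form $\sum_i l_iQ_i$ with $l\ne0$ has rank at most one. Indeed, vanishing of its $2\times2$ minors would give $l_2l_3=4l_1^2$ and $l_1^2=2l_2l_3$. Then $l_1=0$, and by symmetry $l=0$.

Fix $z\ne0$. We claim that $Q(x)=Q(z)$ for some $x\ne\pm z$. Otherwise $[z]$ is the only common zero of the pencil of conics $\sum_il_iQ_i$ through $[z]$. This pencil has a singular member, which must consist of two distinct lines. Any other member meets each line only at $[z]$, hence doubly, and so it is singular at $[z]$. The pencil therefore consists of quadratic forms in two variables. One of them has zero discriminant and thus rank at most one, a contradiction.

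Now take

$$4f=\|Q(x)-Q(z)\|^2+\epsilon\|xx^\top-zz^\top\|^2.$$

This has the form (1) with an injective operator. At $\epsilon=0$, it has an isolated zero different from $\pm z$. A small ball about that zero still contains an interior local minimum for all nearby $z$ and all small $\epsilon>0$. That minimum is spurious. Compactness of the sphere gives one $\epsilon$ that works for every $z$. ∎

### B. Exponential time is necessary

**Proposition 2.** *Let $\mathbb F=\mathbb R$, $r=\Lambda=1$ and $\delta\in(1/2,1)$. There are $c,\alpha_1>0$ such that the following holds for all large even $n$. For every process satisfying Assumption 2 with deterministic $M(0)$, there are an operator with RIP constant $\delta$ and an open ball of initial points for which*

$$\mathbb P(\tau\ge e^{cn})\ge1/2\qquad\text{for every }\alpha\le\alpha_1.$$

*This holds with or without the safeguard.*

*Proof.* Write $M=zz^\top$ with $\|z\|=1$ and $\|\dot z\|\le1$. Use the operator (2), and put $\kappa=z^\top Jz$ and $\bar x=\sqrt\delta Jz$. Up to a term independent of $x$,

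$$4(1+\delta)f=\|x\|^4-2(x^\top z)^2+\delta(x^\top Jx)^2-2\delta(x^\top Jz)^2.$$

Differentiation gives

$$(1+\delta)\nabla f(\bar x)=-\sqrt\delta(1-\delta^2)\kappa z,$$

$$(1+\delta)\nabla^2f(\bar x)=\delta I+\delta Jzz^\top J+(2\delta^2-1)zz^\top+\delta^2\kappa J.$$

The last matrix has smallest eigenvalue at least $\min\{\delta,(2\delta-1)(\delta+1)\}-|\kappa|$. The Hessian has an absolute Lipschitz constant on $\|x\|\le2$. Hence there are $a,R\in(0,1/8]$, depending only on $\delta$, such that $\nabla^2f\succeq aI$ on $\|x-\bar x\|\le R$ whenever $|\kappa|\le R$.

In this ball, $\|x\|>1/2$, so the safeguard is inactive. Also $|x^\top z|\le1/4$, so $\|\Delta\|\ge15/16$ and $\rho>\mu/4$.

Set $\alpha_1=aR/3$. While $|\kappa|\le\alpha_1$, on the boundary of the ball we have

$$\alpha\tfrac d{dt}\|x-\bar x\|\le-aR+|\kappa|+\alpha<0.$$

A solution that starts in the ball therefore cannot escape before $|\kappa|$ exceeds $\alpha_1$.

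Choose $J$ uniformly among the trace-zero symmetric orthogonal matrices, independently of the process. For fixed $z$, $\kappa$ is a mean-zero, $2$-Lipschitz function of a uniform point on the sphere. Concentration [18, Theorem 5.1.4] gives $\mathbb P(|\kappa|>\alpha_1/2)\le2e^{-2cn}$ for some $c=c(\delta)>0$.

Since $|\dot\kappa|\le2$, we apply a union bound over a time grid of spacing $\alpha_1/4$. For large $n$, it shows that $|\kappa|\le\alpha_1$ throughout $[0,e^{cn}]$ with probability at least $1/2$. By Fubini's theorem, some fixed $J$ achieves this probability. ∎

### C. Escape fails for tensors

The next example is an algebraic version of the doubly wound curve in [10].

**Proposition 3.** *For each $d\ge3$, there is an injective linear map $\mathcal B$ on the symmetric order-$d$ tensors over $\mathbb R^2$ with the following property. For all small $\alpha$, the gradient system of $\|\mathcal B(x^{\otimes d}-z(t)^{\otimes d})\|^2$ has an open set of initial points whose solutions stay bounded away from $\pm z(t)$ forever. This holds for every motion of $z(t)$ on the unit circle with speed at most one.*

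*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The complex power $x^d$ is a real-linear function of $x^{\otimes d}$. Hence

$$F(x,z)=|x^d-z^d|^2+\epsilon\|x^{\otimes d}-z^{\otimes d}\|^2$$

has the required form. For $|z|=1$, rotation invariance gives $F(x,z)=F(x/z,1)$.

At $\epsilon=0$, the nonreal point $e^{2\pi i/d}$ is a nondegenerate minimum of $F(\cdot,1)$. For small $\epsilon>0$, it persists as a nonreal nondegenerate local minimum $\omega$. Writing $z=e^{i\vartheta}$ and $y=x/z$, we obtain

$$\alpha\dot y=-\nabla F(y,1)-i\alpha\dot\vartheta y.$$

A small disc about $\omega$ avoids $\pm1$. It is forward invariant for all small $\alpha$, uniformly over $|\dot\vartheta|\le1$. ∎

## VI. Conclusion

In low-rank positive semidefinite matrix recovery, identifiability and slow random drift suffice for local search to find and keep the global solution. The reason is that every spurious minimum ceases to be a minimum once the eigenvectors of the ground truth may move. The wait can be exponential in the dimension, and the conclusion fails for higher-order tensors. Two questions remain open: whether the plain gradient system can lose rank under random rotations, and whether load variation in optimal power flow has enough degrees of freedom for a result like Theorem 4.

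## Appendix: Proof of Lemma 1

The eigenvalues are constant and $\|\dot M\|\le2\Lambda\|\Omega\|\le1$, so Assumption 2 holds.

The ranges of any two matrices $N,N'\in\mathcal O(M(0))$ lie in a common subspace of dimension $\min\{2r,n\}$. Within that subspace, $\Omega\mapsto e^\Omega Ne^{-\Omega}$ is a submersion at zero onto the isospectral manifold. By homogeneity, there are $\epsilon_0,C_0>0$, depending only on the nonzero eigenvalues, with the following property. If $\|N-N'\|\le\epsilon_0$, then $N'=e^\Omega Ne^{-\Omega}$ for a skew-Hermitian $\Omega$ supported on that subspace, with $\|\Omega\|\le C_0\|N-N'\|$.

Set $v=\min\{1,(8\Lambda\sqrt{2r}\,C_0)^{-1}\}$. Given $T$ and $\xi$, choose $h\le\min\{\epsilon_0,\xi/4\}$ with $T/h$ an integer. Any $v$-Lipschitz path $N$ then satisfies

$$N((i+1)h)=e^{h\Omega_i}N(ih)e^{-h\Omega_i},\qquad\|\Omega_i\|\le C_0v.$$

Choose $B_i\in\mathbb F^{n\times2r}$ so that $B_iB_i^*$ is the projector onto the subspace supporting $\Omega_i$. Put

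$$G_i=4\Lambda\sqrt{2r}\,\Omega_iB_i,\qquad H_i=B_i/(2\sqrt{2r}).$$

Both have norm at most $1/2$, and $\Omega_i=(G_iH_i^*-H_iG_i^*)/(4\Lambda)$.

For $\epsilon\le\min\{h,1/2\}$, consider the following event. The clock rings once in each interval $(k+ih,k+ih+\epsilon]$ and at no other time in $(k,k+T]$. The corresponding draws lie within $\epsilon$ of $G_i$ and $H_i$. This event is independent of the past. Its probability is at least

$$e^{-T}\big(\epsilon^{1+8nr}\big)^{T/h}.$$

On this event, the actual generator differs from the piecewise constant generator $\Omega_i$ by at most $\epsilon(T+T/h)$ in $L^1$. The same bound holds for the difference of their unitary propagators. Hence

$$\|M(k+ih)-N(ih)\|\le2\Lambda\epsilon(T+T/h).$$

Choose $\epsilon$, independently of $n$, so that this is at most $\xi/2$. Between grid points, each path moves by at most $h\le\xi/4$. The two paths therefore stay within $\xi$ of each other. ∎
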